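# Projective Splitting with a Swept Parameter, and a Logarithmic Iteration Bound for Douglas–Rachford ADI on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a suitable cycle of parameters, alternating direction implicit (ADI) methods solve a positive definite system of condition number $\kappa$ in $O(\log\kappa\,\log(1/\epsilon))$ iterations. The classical proof requires the split matrices to commute, which for elliptic problems essentially forces a rectangular domain. This paper proves a bound of the same order for any number of symmetric positive definite matrices, with commutativity replaced by a reverse Jensen inequality for their Yosida regularizations. The proximal parameter must sweep slowly up and down. The bound covers the Douglas–Rachford iteration and the consensus ADMM. At the cost of a factor proportional to the maximum delay, it also covers a variable-metric version of Eckstein's asynchronous projective splitting method. We verify the inequality, uniformly in the mesh width $h$, for finite-difference Dirichlet problems on bounded Lipschitz domains with uniformly positive Hölder coefficients and no mixed derivatives. On such planar problems the original Douglas–Rachford scheme therefore needs only $O(\log(1/h)\log(1/\epsilon))$ iterations, with a constant depending on the domain and the coefficients.

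## 1 Introduction

The subject of this paper is the linear system

$$\sum_{i=1}^n A_i\zeta=b, \tag{1}$$

where $n\ge2$ and $A_1,\dots,A_n$ are symmetric positive definite operators on a Euclidean space $\mathcal H_0$. Let $\bar A=\frac1n\sum_iA_i$. We suppose that bounds $\bar A\succeq\underline aI$ and $A_i\preceq\overline aI$ are known, with $\underline a>0$, and we set $\kappa=\overline a/\underline a$. A splitting method approaches (1) by solving systems with the matrices $I+\mu A_i$, where $\mu>0$ is the proximal parameter.

Building on [5, 8], Eckstein [7] gave a splitting method that handles any number of operators, runs asynchronously, and lets $\mu$ change freely within positive bounds. His analysis shows that this freedom preserves convergence, but does not address what can be gained from it. In the commutative case the gain is known to be very large. For $n=2$, a constant parameter requires on the order of $\sqrt\kappa\log(1/\epsilon)$ iterations in the worst case to reduce the error by a factor $\epsilon$. If $A_1A_2=A_2A_1$, a cycle of parameters lowers this to $O(\log\kappa\log(1/\epsilon))$ [6, 13, 19].

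Birkhoff and Varga [3] showed in 1959 that, for elliptic difference equations, commutativity essentially requires a rectangle. Fast convergence was nevertheless observed on other regions, and explaining it is an old problem; see [4] and [18, Chapter 7]. Earlier results without commutativity are of the following kinds:

- Convergence of sufficiently long parameter cycles, without the commutative rate [14]
- Fast convergence for certain smooth coefficients on rectangles [20], or for smooth initial errors on convex regions [9]
- Use of a commutative model problem as a preconditioner [10]
- Convergence for general monotone problems when the changes in the parameter are summable [2, 11, 12], which rules out cycles.

We know of no earlier bound of the commutative order, valid for all initial errors, even for the five-point Laplacian on an L-shaped region.

We obtain such a bound from the following condition. For $t>0$, let $Y_t(B)=B(I+tB)^{-1}$ denote the Yosida regularization of $B$. Operator concavity always gives $\frac1n\sum_iY_t(A_i)\preceq Y_t(\bar A)$. We ask that this inequality can nearly be reversed if the regularization parameter is enlarged.

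**Assumption 1.** *There are constants $\chi\ge1$ and $m\ge1$ such that, for all $t>0$ and $\eta\in(0,1]$,*

$$Y_{\lambda t}(\bar A)\preceq\frac{1+\eta}{n}\sum_{i=1}^nY_t(A_i),\qquad\text{where }\lambda=\chi\eta^{-m}. \tag{2}$$

Commuting operators satisfy Assumption 1 with $\chi=n$, as one checks on a common eigenbasis. The two main results are:

- Under Assumption 1, a slow periodic sweep of the parameter solves (1) in $O(\log(2\kappa)\log(1/\epsilon))$ iterations, with a constant depending only on $\chi$ and $m$ (Proposition 9). This holds for the Douglas–Rachford method when $n=2$ and for the consensus form of the alternating direction method of multipliers (ADMM) for every $n$. With an additional factor $\tau$, it holds for an asynchronous method with delays at most $\tau$.
- Assumption 1 holds uniformly in the mesh width for the directional splitting of $-\sum_i\partial_i(a_i\partial_i\,\cdot)$ with Dirichlet conditions. The domain may be any bounded Lipschitz domain, and the coefficients may be any uniformly positive Hölder functions or have certain jumps. The commutative iteration bound therefore holds for these problems (Proposition 12).

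Section 2 analyzes an abstract separator-projection method. It differs from that of [7] in that the projection metric moves with the proximal parameter. Section 3 shows that the three algorithms just named are instances of it. Section 4 treats elliptic problems.

## 2 A Form of Projective Splitting with a Moving Metric

Let $\mathcal H=\mathcal H_0^n$, and define

$$\mathcal V=\{(\zeta,\dots,\zeta)\mid\zeta\in\mathcal H_0\},\qquad \mathcal W=\mathcal V^\perp=\Big\{w\in\mathcal H\;\Big|\;\sum_iw_i=0\Big\}.$$

Let $P$ and $Q$ be the orthogonal projections onto $\mathcal V$ and $\mathcal W$, and let $A=\operatorname{diag}(A_1,\dots,A_n)$. Choose $b_i$ with $\sum_ib_i=b$, and put $T_i(x_i)=A_ix_i-b_i$ and $T(x)=(T_i(x_i))_{i=1}^n$. If $\zeta^*$ solves (1), then $x^*=(\zeta^*,\dots,\zeta^*)\in\mathcal V$ and $y^*=T(x^*)\in\mathcal W$. We write $\|x\|_B^2=\langle x,Bx\rangle$, and for $\gamma>0$ we give pairs the norm

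$$|(x,y)|_\gamma^2=\gamma^{-1}\|x\|^2+\gamma\|y\|^2 .$$

The algorithm has two parameters:

- A stepsize $\theta>0$
- An integer $N\ge1$, the number of iterations used to double or halve $\gamma$.

With $L=\max\{1,\lceil\log_2\kappa\rceil\}$ and $M=2NL$, define

$$\gamma_k=2^{\operatorname{dist}(k,\,M\mathbb Z)/N}/\,\overline a\qquad(k\in\mathbb Z). \tag{3}$$

In each period of $M$ iterations, $\gamma_k$ rises geometrically from $1/\overline a$ to at least $1/\underline a$ and then returns.

**Algorithm 1: Abstract sweeping method for (1)**

> Start with any $z^0\in\mathcal V$ and $w^0\in\mathcal W$. For $k=0,1,2,\dots$:
>
> 1. Select $x^k\in\mathcal H$ and let $y^k=T(x^k)$.
> 2. Set $u^k=Qx^k$ and $v^k=Py^k$.
> 3. Set $z^{k+1}=z^k-\theta\gamma_kv^k$ and $w^{k+1}=w^k-\theta\gamma_k^{-1}u^k$.

The selection in step 1 is restricted as follows.

**Assumption 2.** *There is $\sigma\in(0,1]$ such that, for all $k\geq 0$, the quantity $\phi_k=\langle z^k-x^k,y^k-w^k\rangle$ satisfies*

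$$\phi_k\ge\sigma\,|(z^k-x^k,\,w^k-y^k)|_{\gamma_k}^2,\qquad \phi_k\ge\theta\,|(u^k,v^k)|_{\gamma_k}^2. \tag{4}$$

As in [7, Lemma 2], the function $(z,w)\mapsto\langle z-x^k,y^k-w\rangle$ is affine on $\mathcal V\times\mathcal W$ and nonpositive at $(x^*,y^*)$. Under (4), step 3 is a projection onto the corresponding halfspace in the norm $|\cdot|_{\gamma_k}$, with relaxation factor at most 1.

Since the norm keeps changing, the usual Fejér argument gives no useful bound. We instead use a weighted norm built from the eigenvectors of

$$S=PA|_{\mathcal V},\qquad S'=QA^{-1}|_{\mathcal W}.$$

The iteration is not diagonal in these eigenvectors. However, Lemma 5 will bound one iteration by an inequality that is diagonal in them, which reduces the problem to a scalar recursion.

For $t>0$, $v\in\mathcal V$ and $u\in\mathcal W$, define

$$\begin{aligned}
\Delta_t(v)&=\min\big\{\|y-AS^{-1}v\|_{A^{-1}}^2+t\|y\|^2\;\big|\;Py=v\big\},\\
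\Delta'_t(u)&=\min\big\{\|x-A^{-1}S'^{-1}u\|_A^2+t\|x\|^2\;\big|\;Qx=u\big\}.
\end{aligned}$$

Both are positive semidefinite quadratic forms. The first lemma shows that Assumption 1 controls both. It is a nearly isometric relative of the duality for $K$-closed couples in interpolation theory [15].

**Lemma 3.** *Under Assumption 1, for all $t>0$ and $\eta\in(0,1]$, with $\lambda=\chi\eta^{-m}$,*

$$\Delta_t(v)\le\eta\|v\|_{S^{-1}}^2+2\lambda t\|v\|^2,\qquad \Delta'_t(u)\le\eta\|u\|_{S'^{-1}}^2+3\lambda t\|u\|^2 .$$

*Proof.* For positive definite $B$, let $y_B=B(PB|_{\mathcal V})^{-1}v$. If $Py=v$, then $y-y_B\in\mathcal W$ and $B^{-1}y_B\in\mathcal V$, so

$$\|y\|_{B^{-1}}^2=\langle v,(PB|_{\mathcal V})^{-1}v\rangle+\|y-y_B\|_{B^{-1}}^2 .$$

Applying this with $B=A$ and with $B=Y_t(A)=(A^{-1}+tI)^{-1}$ gives

$$\Delta_t(v)=\big\langle v,\big[(PY_t(A)|_{\mathcal V})^{-1}-S^{-1}\big]v\big\rangle. \tag{5}$$

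Condition (2) says that $Y_{\lambda t}(S)\preceq(1+\eta)PY_t(A)|_{\mathcal V}$. Inverting it gives $(PY_t(A)|_{\mathcal V})^{-1}\preceq(1+\eta)(S^{-1}+\lambda tI)$, and the first inequality follows.

For the second, let $x=A^{-1}S'^{-1}u$. Then $Qx=u$, $Ax\in\mathcal W$, and $\|x\|_A^2=\|u\|^2_{S'^{-1}}$. Define $\hat x\in\mathcal V$ by $\hat x+t^{-1}S\hat x=Px$, and let $v=S\hat x$ and

$$R^2=\langle Px,v\rangle=\|\hat x\|_A^2+t^{-1}\|v\|^2 .$$

Testing the definition of $\Delta'_t(u)$ with $x-\hat x$ gives $\Delta'_t(u)\le R^2+t\|u\|^2$.

Let $s=\eta/(2\lambda t)$, and let $y$ attain $\Delta_s(v)$. The first inequality gives $\Delta_s(v)\le\eta R^2$. Since $\langle x,A\hat x\rangle=0$, the Cauchy–Schwarz inequality yields

$$R^2=\langle Px,y\rangle=\langle x,y-A\hat x\rangle-\langle u,y\rangle\le\big(\|x\|_A^2+s^{-1}\|u\|^2\big)^{1/2}\sqrt\eta\,R .$$

Hence $R^2\le\eta\|x\|_A^2+2\lambda t\|u\|^2$. As $\lambda\ge1$, the second inequality follows. □

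Next we choose $\eta$ separately on each part of the spectrum. Set

$$\delta=\frac1{2m+2},\qquad K=\frac{20\chi}{\delta}.$$

**Lemma 4.** *Under Assumption 1, for all $t>0$ and $\hat x\in\mathcal V$,*

$$\Delta_t(S\hat x)\le\frac Kt\big\langle\hat x,\big[(tS)^2+(tS)^{1+\delta}\big]\hat x\big\rangle .$$

*The same holds with $\Delta'_t$, $S'$ and $\mathcal W$ in place of $\Delta_t$, $S$ and $\mathcal V$.*

*Proof.* We use Lemma 3 with the constant 3, so one argument covers both cases. Write $v=S\hat x=v_*+\sum_{j\ge0}v_j$. Here $v_*$ belongs to the eigenvalues $\alpha$ of $S$ with $t\alpha>1$, and $v_j$ to those with $2^{-j-1}<t\alpha\le2^{-j}$.

Taking $\eta=1$ gives $\Delta_t(v_*)\le4\chi t\|v_*\|^2$. For $v_j$, take $\eta=2^{-2\delta j}$, so that $\eta^{-m}2^{-j}=\eta$. Then

$$\Delta_t(v_j)\le4\chi2^{-2\delta j}\|v_j\|_{S^{-1}}^2\le8\chi2^{-\delta j}\langle v_j,(tS)^\delta S^{-1}v_j\rangle .$$

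The function $\sqrt{\Delta_t}$ is a seminorm, so the triangle and Cauchy–Schwarz inequalities give

$$\Delta_t(v)\le\Big(4\chi+8\chi\sum_{j\ge0}2^{-\delta j}\Big)\big(t\|v\|^2+\langle v,(tS)^\delta S^{-1}v\rangle\big).$$

Since $1-2^{-s}\ge s/2$ on $[0,1]$, the first factor is at most $K$. □

Fix orthonormal eigenbases of $S$ and $S'$. We call their members *primal* and *dual modes*, index them jointly by $j$, and denote the eigenvalues by $\alpha_j$.

- For a primal mode, let $t_j^k=\gamma_k\alpha_j$, and let $E_j^k$ be $\alpha_j$ times the squared coefficient of $z^k-x^*$.
- For a dual mode, let $t_j^k=\alpha_j/\gamma_k$, and let $E_j^k$ be $\alpha_j$ times the squared coefficient of $w^k-y^*$.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold, and let $C=2K/\sigma$. Fix $k\geq 0$ and write $t_j=t_j^k$. Choose any numbers $\beta_j>0$, and set*

$$D_j=\theta\beta_j\big(2t_j-C\beta_j(t_j+t_j^\delta)\big).$$

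*If $t_j+\beta_j+D_j>0$ for all $j$, then*

$$\sum_j\frac{E_j^{k+1}}{t_j+\beta_j}\le\sum_j\frac{E_j^k}{t_j+\beta_j+D_j}. \tag{6}$$

*Proof.* Subtract $x^*$ from all $z^k,x^k$ and $y^*$ from all $w^k,y^k$. This changes neither $u^k$, $v^k$ nor (4), so we may assume that $x^*=y^*=0$ and $y^k=Ax^k$. We drop the index $k$.

Let $\psi_j=t_j/(t_j+\beta_j)$. Let $\Psi$ on $\mathcal V$ and $\Psi'$ on $\mathcal W$ multiply mode $j$ by $\psi_j$, and define

$$F(z,w)=\gamma^{-1}\langle z,\Psi z\rangle+\gamma\langle w,\Psi'w\rangle,\qquad\hat x=z-\Psi z,\qquad\hat y=w-\Psi'w .$$

The left side of (6) is $F(z^{k+1},w^{k+1})$. Orthogonality of $\mathcal V$ and $\mathcal W$ gives

$$\langle z-\hat x,v\rangle+\langle u,w-\hat y\rangle=\phi+\langle x-\hat x,y-\hat y\rangle.$$

Expanding $F$, and using $0<\psi_j<1$ and the second part of (4), we obtain

$$F(z^{k+1},w^{k+1})\le F(z,w)-\theta\phi-2\theta\langle x-\hat x,y-\hat y\rangle. \tag{7}$$

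Let $y^\circ$ attain $\Delta_\gamma(S\hat x)$ and let $x^\circ$ attain $\Delta'_{1/\gamma}(S'\hat y)$. Then $y^\circ=A\hat x+w^\circ$ with $w^\circ\in\mathcal W$, and $x^\circ=A^{-1}\hat y+z^\circ$ with $z^\circ\in\mathcal V$. The sum of the two minima is

$$\mathcal E=\|w^\circ\|_{A^{-1}}^2+\|z^\circ\|_A^2+|(x^\circ,y^\circ)|_\gamma^2 .$$

Put $e=x-\hat x-A^{-1}\hat y$, so that $x-\hat x=e+A^{-1}\hat y$ and $y-\hat y=A(e+\hat x)$. Using $\langle\hat x,\hat y\rangle=\langle z^\circ,w^\circ\rangle=0$, we find

$$\begin{aligned}
\langle x-\hat x,y-\hat y\rangle&=\|e\|_A^2+\langle e,A\hat x+\hat y\rangle,\\
\langle x-\hat x,y^\circ\rangle&=\langle e,A\hat x+w^\circ\rangle+\langle A^{-1}\hat y,w^\circ\rangle,\\
\langle x^\circ,y-\hat y\rangle&=\langle e,\hat y+Az^\circ\rangle+\langle z^\circ,A\hat x\rangle,\\
\langle x^\circ,y^\circ\rangle&=\langle A^{-1}\hat y,w^\circ\rangle+\langle z^\circ,A\hat x\rangle .
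\end{aligned}$$

Combining these relations with $Py^\circ=S\hat x$ and $Qx^\circ=S'\hat y$ gives

$$\begin{aligned}
\langle x-\hat x,y-\hat y\rangle={}&\langle z-\hat x,S\hat x\rangle+\langle w-\hat y,S'\hat y\rangle\\
&+\|e\|_A^2-\langle e,w^\circ+Az^\circ\rangle-\langle x^\circ,y^\circ\rangle\\
&+\langle x-z,y^\circ\rangle+\langle x^\circ,y-w\rangle .
\end{aligned}$$

The second line on the right is at least

$$-\tfrac14\big(\|w^\circ\|_{A^{-1}}^2+\|z^\circ\|_A^2\big)-\tfrac12|(x^\circ,y^\circ)|_\gamma^2\ge-\tfrac12\mathcal E .$$

By the first part of (4), the third line is at least $-\sqrt{\phi\mathcal E/\sigma}\ge-\phi/2-\mathcal E/(2\sigma)$. Substituting into (7),

$$F(z^{k+1},w^{k+1})\le F(z,w)-2\theta\big(\langle z-\hat x,S\hat x\rangle+\langle w-\hat y,S'\hat y\rangle\big)+\frac{2\theta}{\sigma}\mathcal E .$$

Now bound $\mathcal E$ by Lemma 4. The right side becomes diagonal in the modes, and the coefficient of $E_j^k$ is

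$$\frac1{t_j}\Big[\psi_j-2\theta t_j\psi_j(1-\psi_j)+\theta C(t_j^2+t_j^{1+\delta})(1-\psi_j)^2\Big]=\frac{t_j+\beta_j-D_j}{(t_j+\beta_j)^2}.$$

Finally, $(X-D)/X^2\le1/(X+D)$ whenever $X>0$ and $X+D>0$. □

It remains to choose the $\beta_j$. We measure the error by

$$\varepsilon_k=\|z^k-x^*\|_A^2+\overline a^{\,-1}\|w^k-y^*\|^2 .$$

**Proposition 6.** *Suppose Assumptions 1 and 2 hold in Algorithm 1, and that*

$$\theta N\ge\Lambda(\chi,m,\sigma)\stackrel{\rm def}{=}\Big(\frac{8000\chi}{\sigma\delta^2}\Big)^{1+1/\delta}. \tag{8}$$

*Then $\varepsilon_{JM}\le\theta N\,2^{-J}\varepsilon_0$ for every integer $J\ge0$.*

*Proof.* Let $\beta=3/(\theta N)$, $\omega=8C\beta$ and $q=3^{1/M}$. Then $q\le1+1/N$. Since $C=40\chi/(\sigma\delta)$, condition (8) implies

$$\beta\le\frac1{20},\qquad\omega\le1,\qquad\omega^\delta\le\frac{\delta}{192C}.$$

Define $g(t)=\frac12\omega t^\delta$ for $t<\omega$, and $g(t)=0$ for $t\ge\omega$.

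Fix a mode, drop its index, and write $t_k$ for $t_j^k$. During one period, $t_k$ moves through a geometric progression of ratio $2^{1/N}$, taking each value at most twice. Therefore

$$\theta\sum_{k=1}^Mg(t_k)\le\frac{\theta\omega^{1+\delta}}{1-2^{-\delta/N}}\le\frac{2\theta N\omega^{1+\delta}}{\delta}=\frac{48C\omega^\delta}{\delta}\le\frac14. \tag{9}$$

Call $k\in\mathbb Z$ a *reset* if $t_k$ is maximal. The resets of primal modes are $k\equiv M/2$, and those of dual modes are $k\equiv0\pmod M$. Since $S\succeq\underline aI$ and $S'\succeq\overline a^{\,-1}I$, we have $t_k\ge1$ at every reset. Define

$$\beta_k=\beta\quad\text{at a reset},\qquad\beta_k=\frac{q\,\beta_{k-1}}{1-\theta g(t_k)}\quad\text{otherwise}.$$

By (9) and $q^M=3$, we have $\beta\le\beta_k\le4\beta$. In particular, $C\beta_k\le\omega/2\le1/2$.

Let $D_k$ be the quantity of Lemma 5 formed from $t_k$ and $\beta_k$. Because $t\ge\omega t^\delta$ for $t\ge\omega$,

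$$D_k\ge\theta\beta_k\big(t_k+\tfrac12(t_k-\omega t_k^\delta)\big)\ge\frac3Nt_k-\theta\beta_kg(t_k).$$

Hence

$$t_k+\beta_k+D_k\ge\Big(1+\frac3N\Big)t_k+\big(1-\theta g(t_k)\big)\beta_k. \tag{10}$$

If $k$ is not a reset, then $t_{k-1}\le(1+1/N)t_k$ shows that the right side of (10) is at least $q(t_{k-1}+\beta_{k-1})$. At a reset, $t_{k-1}+\beta_{k-1}\le(1+4\beta)t_k\le\frac65t_k$. In that case the right side is at least $\frac56q(t_{k-1}+\beta_{k-1})$.

Restoring the mode index, set

$$\Phi_k=\sum_j\frac{E_j^k}{t_j^{k-1}+\beta_j^{k-1}} .$$

Lemma 5 gives $\Phi_{k+1}\le\Phi_k/q$, with an additional factor $6/5$ at two iterations in each period. Thus

$$\Phi_{k+M}\le\tfrac13\left(\tfrac65\right)^2\Phi_k\le\tfrac12\Phi_k .$$

If $M$ divides $k$, then $1/\overline a\le\gamma_{k-1}\le2/\overline a$. The primal denominators in $\Phi_k$ then lie in $[\beta,3]$. The dual denominators lie in $[\frac12\alpha_j\overline a,\,2\alpha_j\overline a]$, because $\alpha_j\overline a\ge1$. Consequently $\varepsilon_k/3\le\Phi_k\le\varepsilon_k/\beta$ for such $k$, and the result follows from $3/\beta=\theta N$. □

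## 3 Synchronous and Asynchronous Implementations

Following [7], let $\operatorname{Prox}_{T_i}^\mu(c)$ denote the pair $(x_i,y_i)$ with $y_i=T_i(x_i)$ and $x_i+\mu y_i=c$. Computing it takes one solve with $I+\mu A_i$. We write $z^k=(\zeta^k,\dots,\zeta^k)$ and consider three methods, all using the schedule (3).

**Algorithm 2: Douglas–Rachford iteration [6], for $n=2$**

$$(I+\gamma_kA_1)\zeta^{k+1/2}=(I-\gamma_kA_2)\zeta^k+\gamma_kb,\qquad (I+\gamma_kA_2)\zeta^{k+1}=\zeta^{k+1/2}+\gamma_kA_2\zeta^k .$$

**Algorithm 3: Consensus ADMM, or the method of partial inverses [17]**

$$(x_i^k,y_i^k)=\operatorname{Prox}_{T_i}^{\gamma_k}(\zeta^k+\gamma_kw_i^k)\quad(i=1,\dots,n),\qquad z^{k+1}=Px^k,\qquad w^{k+1}=Qy^k .$$

**Algorithm 4: Asynchronous method with integer delay bound $\tau\ge1$**

> Run Algorithm 1 with $\theta=1/(100\tau)$ and
> $$(x_i^k,y_i^k)=\operatorname{Prox}_{T_i}^\mu(\zeta^\ell+\mu w_i^\ell)\qquad(i=1,\dots,n).$$
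> The index $\ell=\ell(i,k)$ and the parameter $\mu=\mu_{i,k}$ may be arbitrary, subject to $\max\{0,k-\tau\}\le\ell\le k$ and $\gamma_\ell/2\le\mu\le2\gamma_\ell$.

Algorithm 4 allows both the late arrival of a pair and its reuse over several iterations, as in [7]. It requires every block to be evaluated at $k=0$.

**Lemma 7.** *Algorithm 2, with $w^k=(-T_2(\zeta^k),T_2(\zeta^k))$, is an instance of Algorithm 1 satisfying Assumption 2 with $\theta=2$ and $\sigma=1/4$. Algorithm 3 is such an instance with $\theta=1$ and $\sigma=1/2$.*

*Proof.* Write $\gamma=\gamma_k$. For Algorithm 2, take $x^k=(\zeta^{k+1/2},\zeta^{k+1})$, and set $r=\zeta^{k+1}-\zeta^k$ and $s=\gamma A_2r$. The two defining equations give

$$x^k-z^k=(r+s,\,r),\qquad\gamma(y^k-w^k)=(-r-s,\,s).$$

Hence $2u^k=(s,-s)$ and $2\gamma v^k=(-r,-r)$, which is step 3 of Algorithm 1 with $\theta=2$. Moreover,

$$\begin{aligned}
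\gamma\phi_k&=\|r\|^2+\|s\|^2+\langle r,s\rangle,\\
2\gamma|(u^k,v^k)|_\gamma^2&=\|r\|^2+\|s\|^2,\\
\gamma|(z^k-x^k,w^k-y^k)|_\gamma^2&=3\|r\|^2+3\|s\|^2+4\langle r,s\rangle .
\end{aligned}$$

Since $\langle r,s\rangle\ge0$, both parts of (4) hold.

For Algorithm 3, whose projective interpretation appears in [8], we have $z^k-x^k=\gamma(y^k-w^k)$. Projecting this identity onto $\mathcal V$ and $\mathcal W$ gives $Px^k=z^k-\gamma v^k$ and $Qy^k=w^k-u^k/\gamma$. It also shows that both parts of (4) hold with equality. □

**Lemma 8.** *If $N\ge100\tau$, Algorithm 4 satisfies Assumption 2 with $\sigma=1/5$.*

*Proof.* Write $|\cdot|_k=|\cdot|_{\gamma_k}$ and $p^k=(z^k,w^k)$. Let $\tilde p^k=(\tilde z^k,\tilde w^k)$ be the delayed pair, whose $i$th block is $(\zeta^{\ell(i,k)},w_i^{\ell(i,k)})$. Set

$$d_k=|p^k-(x^k,y^k)|_k,\qquad\tilde d_k=|\tilde p^k-(x^k,y^k)|_k,\qquad s_k=|p^k-\tilde p^k|_k .$$

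Let $r_k\le d_k$ be the $|\cdot|_k$-distance from $p^k$ to the graph of $T$. Norms whose indices differ by at most $\tau$ agree within a factor $1.01$, and $\mu_{i,k}/\gamma_k\in[1/3,3]$.

Consider one block, and let $c=\tilde z_i^k-x_i^k=\mu(y_i^k-\tilde w_i^k)$. It contributes $\|c\|^2/\mu$ to $\langle\tilde z^k-x^k,y^k-\tilde w^k\rangle$, and at most $\frac{10}3\|c\|^2/\mu$ to $\tilde d_k^2$.

For any $(x',y')$ in the graph of $T_i$, put $f=\tilde z_i^k-x'$ and $f'=\mu(\tilde w_i^k-y')$. Monotonicity gives $\langle f-c,f'+c\rangle\ge0$, so

$$\|c\|^2\le\langle c,f-f'\rangle+\langle f,f'\rangle\le\tfrac12\big(\|c\|^2+\|f\|^2+\|f'\|^2\big).$$

It follows that $\|c\|^2/\mu\le3|\tilde p_i^k-(x',y')|_k^2$. Summing over the blocks,

$$\langle\tilde z^k-x^k,y^k-\tilde w^k\rangle\ge0.3\,\tilde d_k^2,\qquad\tilde d_k\le\sqrt{10}\,(r_k+s_k). \tag{11}$$

We now show by induction that $s_k\le r_k/20$. This is clear for $k=0$. Suppose it holds for all $j<k$. Then (11) gives $d_j\le\tilde d_j+s_j\le4r_j$. Since $|(u^j,v^j)|_j\le d_j$, we get $|p^{j+1}-p^j|_j\le4\theta r_j$.

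Let $k'=\max\{0,k-\tau\}$ and $\bar r=\max_{k'\le j\le k}r_j$. Then

$$\sum_{j=k'}^{k-1}|p^{j+1}-p^j|_k\le1.01\cdot4\theta\tau\,\bar r=0.0404\,\bar r. \tag{12}$$

Distance to a set is 1-Lipschitz, so $\bar r\le1.01(r_k+0.0404\,\bar r)$, and hence $\bar r\le1.06\,r_k$. By Minkowski's inequality, $s_k$ is at most the left side of (12). Thus $s_k\le0.043\,r_k$, completing the induction.

In particular, $s_k\le d_k/20$ and $0.95\,d_k\le\tilde d_k\le1.05\,d_k$. Using (11) again,

$$\phi_k\ge0.3\,\tilde d_k^2-s_k\tilde d_k-\tfrac12s_k^2\ge\tfrac15d_k^2\ge\theta|(u^k,v^k)|_k^2 .\qquad\square$$

Let $\|\zeta\|_E^2=\sum_i\langle\zeta,A_i\zeta\rangle$ be the squared energy norm of (1).

**Proposition 9.** *Suppose Assumption 1 holds. Run Algorithm 2, 3 or 4 with $\theta N\ge\Lambda(\chi,m,1/5)$ from any $\zeta^0$. In Algorithms 3 and 4, take $w^0=QT(z^0)$. Then*

$$\|\zeta^k-\zeta^*\|_E^2\le3\theta N\,2^{-J}\|\zeta^0-\zeta^*\|_E^2\qquad\text{for }k=2NLJ,\quad J=0,1,2,\dots$$

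*With the least such $N$, the error is reduced by any factor $\epsilon\in(0,1/2]$ within $O(\theta^{-1}\log(2\kappa)\log(1/\epsilon))$ iterations. The implied constant depends only on $\chi$ and $m$.*

*Proof.* The condition on $N$ implies $\theta N\ge1$, so Lemmas 7 and 8 apply. Since $\Lambda$ decreases in $\sigma$, Proposition 6 applies as well.

For Algorithm 2, $\|w^0-y^*\|^2=2\|A_2(\zeta^0-\zeta^*)\|^2$. For the other two algorithms, $w^0-y^*=QA(z^0-x^*)$. In each case, $A_i^2\preceq\overline aA_i$ gives $\varepsilon_0\le3\|\zeta^0-\zeta^*\|_E^2$. The first claim follows, and the second holds because the least admissible $N$ satisfies $\theta N\le\Lambda+2$. □

**Remark 1.** Consider the multi-block problem of [7], namely minimizing $\sum_if_i(x_i)$ subject to $\sum_iM_ix_i=b$. Suppose that $f_i$ is quadratic with Hessian $H_i\succ0$ and that $M_i$ has full row rank. Its dual is then a system of the form (1) with $A_i=M_iH_i^{-1}M_i^\top$. The Prox operations of Algorithm 4 are the augmented Lagrangian subproblems of [7, Proposition 18].

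## 4 Alternating Direction Methods on Lipschitz Domains

We now consider the problem $-\sum_{i=1}^n\partial_i(a_i\partial_i\zeta)=b$ on a bounded open set $\Omega\subset\mathbb R^n$, with zero boundary values. Let $h\in(0,1/2]$. Take $\mathcal H_0$ to be the functions on $h\mathbb Z^n$ that vanish outside $\Omega$, with the $\ell^2$ inner product. With $e_i$ the coordinate vectors, define

$$\nabla_ix(\xi)=\frac{x(\xi+he_i)-x(\xi)}h,\qquad\langle x,A_ix\rangle=\sum_{\xi\in h\mathbb Z^n}a_i\big(\xi+\tfrac h2e_i\big)\,|\nabla_ix(\xi)|^2. \tag{13}$$

This is the standard $(2n+1)$-point scheme. Each Prox operation consists of independent tridiagonal solves along grid lines.

**Assumption 10.** *The coefficients satisfy $0<a_-\le a_i\le a_+$ on $\mathbb R^n$. There are finitely many open sets $U_j$ covering $\overline\Omega$, unit vectors $f_j$, and constants $c,\rho_1,\vartheta\in(0,1]$ and $H\ge0$ with the following property. Whenever $\xi\in U_j$, $0<\rho\le\rho_1$ and $|\nu-\rho f_j|\le c\rho$,*

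1. *$\xi\in\Omega$ implies $\xi+\nu\in\Omega$*
2. *$a_i(\xi+\nu)\le(1+H\rho^\vartheta)\,a_i(\xi)$ for all $i$.*

Every bounded Lipschitz domain satisfies part 1: in a boundary chart where $\Omega$ lies above a Lipschitz graph, take $f_j$ to point upward. Part 2 holds in all directions when the coefficients are Hölder continuous.

Assumption 10 also permits jumps. Suppose all the $a_i$ equal one positive function that is constant on each of finitely many Lipschitz inclusions and constant elsewhere, and that the inclusions have disjoint closures inside $\Omega$. Near each interface, one then lets $f_j$ point toward the smaller coefficient. The use of such one-sided translations is borrowed from regularity theory, in particular from Savaré [16], although we need no regularity theorem.

Under Assumption 10, we may take $\overline a=4a_+/h^2$. A grid translation in direction $e_i$ of length at most $1+\operatorname{diam}\Omega$ moves $\Omega$ off itself. Hence

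$$\|x\|\le(1+\operatorname{diam}\Omega)\|\nabla_ix\|\qquad(x\in\mathcal H_0). \tag{14}$$

We may therefore take $\underline a=a_-/(1+\operatorname{diam}\Omega)^2$, which gives $\kappa=O(h^{-2})$.

**Lemma 11.** *Under Assumption 10, the operators (13) satisfy Assumption 1 with $m=3+2/\vartheta$ and a constant $\chi$ independent of $h$.*

*Proof.* In this proof, $C$ denotes constants depending only on $n$, $\Omega$ and the data in Assumption 10. Fix $t>0$, $\eta\in(0,1]$ and $\zeta\in\mathcal H_0$. We have

$$\langle\zeta,Y_t(B)\zeta\rangle=\min_x\big\{\|x\|_B^2+t^{-1}\|x-\zeta\|^2\big\}. \tag{15}$$

Let $x_i$ attain this minimum for $B=A_i$. Put $R^2=\sum_i\langle\zeta,Y_t(A_i)\zeta\rangle$ and $\rho=\sqrt t/\eta$. Then

$$\sum_i\|x_i\|_{A_i}^2\le R^2,\qquad\|x_i-\zeta\|\le\eta\rho R. \tag{16}$$

We will construct $\hat\zeta\in\mathcal H_0$ such that

$$\|\hat\zeta\|_E\le(1+C\eta)R,\qquad\|\hat\zeta-\zeta\|\le C\eta^{-1/\vartheta}\rho R. \tag{17}$$

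This will suffice. Indeed, with $\lambda=\eta^{-3-2/\vartheta}$, relations (15) and (17) give

$$n\langle\zeta,Y_{\lambda t}(\bar A)\zeta\rangle\le\|\hat\zeta\|_E^2+\frac n{\lambda t}\|\hat\zeta-\zeta\|^2\le(1+C'\eta)R^2$$

for a constant $C'\ge1$. Replacing $\eta$ by $\eta/C'$ then yields (2) with $\chi=(C')^m$.

To prepare the construction, choose nonnegative Lipschitz functions $\pi_j$, compactly supported in $U_j$, with $\sum_j\pi_j\le1$ everywhere and with equality near $\overline\Omega$. Choose $\rho_0\in(0,\rho_1]$ so small that equality holds within distance $3\rho_0$ of $\Omega$, and that $U_j$ contains all points within distance $3\rho_0$ of the support of $\pi_j$. Finally, choose $C_0\ge1$ so that, whenever $\rho>C_0h$, every ball of radius $c\rho$ contains a cube of grid points with at least $\rho/(C_0h)$ points per side. There are three cases.

*Case 1: $\rho\le C_0h$.* Take $\hat\zeta=\zeta$. By (16), $\|\zeta-x_i\|_{A_i}\le Ch^{-1}\eta\rho R\le C\eta R$, and (17) follows.

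*Case 2: $\rho\ge\rho_0\eta^{1/\vartheta}$.* Take $\hat\zeta=0$. By (14) and (16), $\|\zeta\|\le CR+\eta\rho R\le C\eta^{-1/\vartheta}\rho R$.

*Case 3: $C_0h<\rho<\rho_0\eta^{1/\vartheta}$.* Here $\rho\le\rho^\vartheta\le\eta$. For each $j$, take a cube of grid points as above in the ball $|\nu-\rho f_j|\le c\rho$. Let $G_jx$ be the average of the translates $x(\cdot-\nu)$ over that cube. The operator $G_j$ commutes with $\nabla_i$, and telescoping in direction $e_i$ gives $\|\nabla_iG_j\|\le C/\rho$. Define

$$\hat\zeta=\sum_j\pi_j\,G_j\zeta .$$

If $\pi_j(\xi)\zeta(\xi-\nu)\ne0$, then $\xi-\nu\in\Omega\cap U_j$, and so $\xi\in\Omega$ by Assumption 10(1). Thus $\hat\zeta\in\mathcal H_0$.

For a grid vector $\nu$ with $|\nu|\le2\rho$, translate one coordinate at a time, comparing $\zeta$ with $x_i$ in direction $e_i$. By (16),

$$\|\zeta(\cdot-\nu)-\zeta\|\le\sum_i\big(|\nu_i|\,\|\nabla_ix_i\|+2\|\zeta-x_i\|\big)\le C\rho R .$$

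Hence $\|G_j\zeta-\zeta\|\le C\rho R$. Since $\zeta=\sum_j\pi_j\zeta$, this proves the second part of (17).

For the first part, fix $i$ and write $\pi_j^+=\pi_j(\cdot+he_i)$. Since $\sum_j\nabla_i\pi_j=0$ on $\Omega$, the discrete product rule gives

$$\nabla_i\hat\zeta=\sum_j\pi_j^+G_j\nabla_ix_i+\sum_j\pi_j^+\nabla_iG_j(\zeta-x_i)+\sum_j(\nabla_i\pi_j)(G_j\zeta-\zeta). \tag{18}$$

The second sum has norm at most $C\eta R$, by (16). The third has norm at most $C\rho R\le C\eta R$.

For the first sum, put $\tilde a=a_i(\cdot+\frac h2e_i)$. Jensen's inequality and a shift of the summation variable give

$$\sum_\xi\tilde a(\xi)\Big|\sum_j\pi_j^+(\xi)\,G_j\nabla_ix_i(\xi)\Big|^2\le\sum_\xi|\nabla_ix_i(\xi)|^2\sum_j\operatorname*{avg}_\nu\,\tilde a(\xi+\nu)\,\pi_j^+(\xi+\nu),$$

where the average is over the $j$th cube. If $\pi_j^+(\xi+\nu)\ne0$, then $\xi+\frac h2e_i\in U_j$, so Assumption 10(2) gives $\tilde a(\xi+\nu)\le(1+H\eta)\tilde a(\xi)$. Also $\sum_j\operatorname{avg}_\nu\pi_j^+(\xi+\nu)\le1+C\rho$, because the $\pi_j$ are Lipschitz. The right side is therefore at most $(1+C\eta)\|x_i\|_{A_i}^2$.

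Summing over $i$, using (16), and applying the triangle inequality to (18), we obtain the first part of (17). □

**Proposition 12.** *Suppose Assumption 10 holds, as it does when $\Omega$ is a bounded Lipschitz domain and the $a_i$ are bounded, uniformly positive and Hölder continuous. There are constants $\Lambda_0$ and $C_1$, depending only on $n$, $\Omega$ and the coefficients, with the following property.*

*Apply Algorithm 2 (if $n=2$), Algorithm 3 or Algorithm 4 to (13), with $N=\lceil\Lambda_0/\theta\rceil$ and the initialization of Proposition 9. Then for all $h,\epsilon\in(0,1/2]$, all right-hand sides and all $\zeta^0$,*

$$\|\zeta^k-\zeta^*\|_E\le\epsilon\,\|\zeta^0-\zeta^*\|_E\qquad\text{for some}\quad k\le C_1\theta^{-1}\log(1/h)\log(1/\epsilon).$$

*Here $\theta^{-1}$ equals $1/2$, $1$ and $100\tau$ for the three algorithms, respectively.*

*Proof.* Lemma 11 supplies $\chi$ and $m$ independent of $h$. Apply Proposition 9 with $\Lambda_0=\Lambda(\chi,m,1/5)$ and $\kappa=O(h^{-2})$. □

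**Remark 2.** For Algorithm 2 with parameters fixed in advance, the order in Proposition 9 is the best possible, even for commuting matrices. The argument is classical. If $A_1=A_2=\alpha I$, iteration $k$ multiplies the error by $(1+t^2)/(1+t)^2$, where $t=\gamma_k\alpha$. Now

$$\int_0^\infty\ln\frac{(1+t)^2}{1+t^2}\,\frac{dt}t=\frac{\pi^2}4 .$$

Averaging over $\ln\alpha$ shows that, for any $k$ positive parameters, some $\alpha\in[1,\kappa]$ has its error multiplied by at least $\exp(-\pi^2k/(4\ln\kappa))$.

**Remark 3.** Some hypothesis on the splitting is necessary, by the chain construction used in lower bounds such as [1]. Let $A_1$ and $A_2$ be the Laplacians of the odd and even edges of a path with $d$ vertices, each increased by $d^{-2}I$. Then $\kappa$ is of order $d^2$. With zero starting vectors and data supported at one end, each Prox operation extends the support by at most one vertex. Whatever the parameters, on the order of $\sqrt\kappa$ iterations pass before the far half of the path is reached.

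**Remark 4.** The constant in (8) is very large, and we have made no attempt to reduce it. The results identify the order of the iteration count and do not prescribe a practical sweep speed. They do not cover the Peaceman–Rachford iteration, nonsymmetric or nonlinear operators, or arbitrary bounded measurable coefficients.
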